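# Three-term asymptotics for the moments of near-neighbour distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ points be drawn independently from a compact convex body in $\mathbb R^m$, $m\ge2$, with a positive Lipschitz density that is differentiable at almost every boundary point. We find the first three terms of the finite moments of the $k$th near-neighbour distance, uniformly as $k/M\to0$. The boundary need not be smooth: the third term involves its mean curvature measure and a function of the dihedral angle along its edges. The result also holds for domains bounded locally by the graph of a difference of convex functions. For positive moments and fixed $k$, no better remainder holds under these hypotheses.

**Keywords:** near-neighbour distances; moments; convex bodies; curvature measures

## 1. Introduction

Draw $M$ points independently from a density $\phi$ on a compact set $C\subset\mathbb R^m$, and write $d_{M,k}$ for the distance from one of them to its $k$th nearest neighbour among the others. When $C$ is a convex body and $\phi$ is positive with bounded derivatives, Evans *et al.* (2002) proved that, for fixed $k$, integer $\alpha\ge0$ and every $\eta>0$,

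$$\mathcal E(d_{M,k}^\alpha)=\frac{\Gamma(k+\alpha/m)}{\Gamma(k)(V_mM)^{\alpha/m}}\int_C\phi^{1-\alpha/m}+O\big(M^{-(\alpha+1)/m+\eta}\big).\tag{1.1}$$

Here $V_m$ is the volume of the unit ball. Penrose & Yukich (2011) obtain the leading term under weaker hypotheses. The closest result to ours is that of Liitiäinen *et al.* (2010), who account for the boundary to first order, under additional regularity assumptions, and so identify the second term. Higher terms have been studied on closed manifolds (Percus & Martin 1998) and, for related entropy estimators, with smooth densities on the whole space (Berrett *et al.* 2019) or on a cube (Sricharan *et al.* 2013; Moon *et al.* 2017).

We determine the third term for $m\ge2$, in the following generality.

(i) $C$ may be any compact convex body, or any compact domain bounded locally by the graph of a difference of convex functions.

(ii) $\phi$ need only be positive, Lipschitz and differentiable at almost every boundary point.

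(iii) $\alpha$ may be any fixed real number, and $k>-\alpha/m$ may grow with $M$.

We show that, as $k/M\to0$,

$$\mathcal E(d_{M,k}^\alpha)=A_0\gamma_0+A_1\gamma_1+A_2\gamma_2+o\big((k/M)^{(\alpha+2)/m}\big),\tag{1.2}$$

where

$$\gamma_j=V_m^{-(\alpha+j)/m}\,\frac{\Gamma(k+(\alpha+j)/m)\,\Gamma(M)}{\Gamma(k)\,\Gamma(M+(\alpha+j)/m)}\tag{1.3}$$

and, with $\beta=(\alpha+2)/m$,

$$A_0=\int_C\phi^{1-\alpha/m},\qquad A_1=a_0\int_{\partial C}\phi^{1-(\alpha+1)/m}\,d\sigma,\tag{1.4}$$

$$\begin{aligned}A_2={}&-\frac{\alpha\beta}{2m(m+2)}\int_C\phi^{-1-\beta}|\nabla\phi|^2+a_3\int_{\partial C}\phi^{-\beta}\,\partial_\nu\phi\,d\sigma\\&+b\int_{\partial C}\phi^{1-\beta}\,d\kappa+\int_J\phi^{1-\beta}\,\psi(\theta)\,d\mathcal H^{m-2}.\end{aligned}\tag{1.5}$$

In these formulae $\sigma$ is surface measure and $\nu$ is the outward normal. The set $J$ consists of the edge points, $\theta$ is the exterior dihedral angle, and $\kappa$ is the mean curvature measure away from the edges (§2). The numbers $a_0,a_3,b$ and the function $\psi$ depend only on $m$ and $\alpha$, and are given in §4.

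To our knowledge, (1.2) is new for general convex bodies even when $\phi$ is constant and $k=1$. Such a body may have a dense set of edges and singular continuous curvature, so tubular coordinates are not available.

Similar geometric terms occur in other problems. Svane (2014) expands nonlinear functionals of a blurred set to second order, assuming that a ball rolls on both sides of the boundary. Corner and edge terms for the heat content appear in van den Berg & Gittins (2016) for polygons, and in De Fazio & Miranda (2025) for sets of positive reach. We do not use these results. Our separate treatment of edge points and regular points follows the blow-up method for functions of bounded variation (Ambrosio *et al.* 2000, ch. 5).

We write $n=m-1$, $|A|$ for Lebesgue measure, $\mathcal H^j$ for Hausdorff measure and $B_x(r)$ for a ball. The letter $c$ denotes a positive constant whose value may change. For a function $F$ we put

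$$F_{z,r}(y)=\frac{F(z+ry)-F(z)}r.$$

## 2. The set $C$

We assume that $C$ is non-empty and compact, and satisfies the following condition.

**C.1** Each point of $\partial C$ has an open neighbourhood in which, in suitable orthonormal coordinates, $C$ coincides with
$$\operatorname{epi}f=\{(z,s)\in\mathbb R^n\times\mathbb R:s\ge f(z)\},$$
where $f=f_1-f_2$ and $f_1,f_2$ are convex Lipschitz functions on $\mathbb R^n$.

We call such a neighbourhood a *chart*.

**Proposition 2.1.** *Every compact convex body, and every compact domain with $C^{1,1}$ boundary, satisfies* **C.1**.

*Proof.* A convex body is locally the epigraph of a Lipschitz convex function on a small ball. The supremum of the affine functions supporting it on that ball is a Lipschitz convex extension to $\mathbb R^n$. If instead $f$ is $C^{1,1}$, then $f+c|z|^2$ and $c|z|^2$ are convex on a small ball for large $c$, and we extend both. ∎

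Fix a chart, and put $f_*=f_1+f_2$ and $\lambda=\Delta f_*$. The distributional Hessians of $f_1,f_2$ are positive semidefinite measures. Thus $\lambda$ is a non-negative Radon measure and $|\nabla^2f|\le c\lambda$.

Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the sets on which the subdifferential $\partial f_*=\partial f_1+\partial f_2$ has dimension $0$, $1$ and at least $2$, respectively. We use four standard facts. They follow from Rockafellar (1970, §§23–25), Alberti *et al.* (1992), and the structure theorem for BV functions applied to $\nabla f_1$ and $\nabla f_2$ (Ambrosio *et al.* 2000, §§3.7, 3.9).

(F1) The set $\Sigma_0$ has full Lebesgue measure. Both $f_i$ are differentiable there, and $\nabla f$ is continuous relative to $\Sigma_0$.

(F2) The set $\Sigma_1$ is countably $\mathcal H^{n-1}$-rectifiable, and $\mathcal H^{n-1}(\Sigma_2)=\lambda(\Sigma_2)=0$.

(F3) Let $z\in\Sigma_1$, and let the segment $\partial f_*(z)$ have length $l$ and unit direction $e$. As $r\to0$, the functions $f_{z,r}$ converge locally uniformly, and their gradients converge almost everywhere, to those of a function

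$$F(y)=p'\cdot y+u_\pm\,e\cdot y\quad(\pm e\cdot y\ge0),\qquad p'\perp e.\tag{2.1}$$

Moreover $\Delta(f_*)_{z,r}\to l\,\mathcal H^{n-1}|_{e^\perp}$ vaguely.

(F4) On $\Sigma_1$ we have $\lambda=l\,\mathcal H^{n-1}$ and $\Delta f=(u_+-u_-)\mathcal H^{n-1}$. The approximate tangent space of $\Sigma_1$ is $e^\perp$ at $\mathcal H^{n-1}$-almost every point.

For $|\theta|<\pi$, let $Q_\theta$ be a plane sector with vertex $0$ and angle $\pi-\theta$, and put $K_\theta=Q_\theta\times\mathbb R^{m-2}$. The *edge set* $J$ consists of the boundary points whose tangent cone is congruent to some $K_\theta$ with $\theta\ne0$.

To find $\theta$ in a chart, put $W'=(1+|p'|^2)^{1/2}$ and $\tan\theta_\pm=u_\pm/W'$, with $|\theta_\pm|<\pi/2$. For $(y,y_m)\in\mathbb R^m$, use the orthonormal coordinates $s=e\cdot y$ and $s'=(y_m-p'\cdot y)/W'$. Then

$$\operatorname{epi}F=\{s'\ge s\tan\theta_\pm\ \text{ for }\pm s\ge0\},\qquad\theta=\theta_+-\theta_-.\tag{2.2}$$

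Up to an $\mathcal H^{m-2}$-null set, $J$ is therefore the graph over $\Sigma_1\cap\{u_+\ne u_-\}$. By the area formula, $\mathcal H^{m-2}$ on this graph corresponds to $W'\mathcal H^{n-1}$ on $\Sigma_1$.

For a slope $p\in\mathbb R^n$, write

$$W=(1+|p|^2)^{1/2},\qquad P(p)=I-\frac{p\otimes p}{W^2}.$$

We define $\kappa$ to be the measure $P(\nabla f):\nabla^2f$, restricted to $\Sigma_0$ and carried to the graph. On a smooth boundary it is $\sigma$ multiplied by the sum of the principal curvatures. In general it also has a singular part.

This definition does not depend on the chart. Indeed, by the BV chain rule (Ambrosio *et al.* 2000, theorem 3.96), $\nu\kappa$ is the part of the first variation $X\mapsto\int\operatorname{div}_{\partial C}X\,d\sigma$ that vanishes on sets of finite $\mathcal H^{m-2}$ measure. Within a chart we identify measures on the graph with their projections to $\mathbb R^n$.

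**Lemma 2.2.** *For $z\in\Sigma_0$ put $\delta_{z,r}(y)=f_{z,r}(y)-\nabla f(z)\cdot y$. For each $\Lambda>0$ there is a constant $c$, independent of $z$ and $r$, such that*

$$\sup_{|y|\le\Lambda}|\delta_{z,r}(y)|\le c\,r^{1-n}\lambda(B_z(2\Lambda r)).$$

*Proof.* Let $\delta^*$ be the corresponding function for $f_*$. It is convex, $\delta^*(0)=0$ and $|\delta_{z,r}|\le\delta^*$. By the sub-mean value property, its supremum on $B_0(\Lambda)$ is at most $2^n$ times its mean on $B=B_0(2\Lambda)$. Convexity and integration by parts give

$$\int_B\delta^*\le\int_By\cdot\nabla\delta^*=\tfrac12\int_B(4\Lambda^2-|y|^2)\,d\Delta\delta^*\le2\Lambda^2r^{1-n}\lambda(B_z(2\Lambda r)).\qquad∎$$

## 3. The sampling density $\phi$

Our assumptions on the density are as follows.

**P.1** $\phi$ is Lipschitz on $C$.

**P.2** $\phi>0$ on $C$.

**P.3** As a function on $C$, $\phi$ is differentiable at $\sigma$-almost every point of $\partial C$.

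These cover the densities of Evans *et al.* (2002), whose proof takes $\phi$ to be differentiable at every point of a convex body, with bounded derivative.

**Lemma 3.1.** *The density extends to a Lipschitz function on $\mathbb R^m$ which lies between positive constants and is differentiable at $\sigma$-almost every point of $\partial C$.*

*Proof.* In a chart, define for small $t>0$

$$\phi(z,f(z)-t)=2\phi(z,f(z))-\phi(z,f(z)+t).$$

This gives a positive Lipschitz extension near the boundary. The formula is exact for affine functions and $f$ is Lipschitz, so a first-order Taylor expansion at a boundary point remains valid for the extension. Now use a smooth partition of unity to glue together $\phi$ in the interior, these local extensions, and the constant $1$ outside $C$. ∎

From now on $\phi$ denotes this extension, and $q=\phi^{-1/m}$.

## 4. The near-neighbour radius

For $x\in C$ and $0<s<1$, let

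$$\omega_x(r)=\int_{B_x(r)\cap C}\phi,\qquad h_x(s)=\inf\{r:\omega_x(r)\ge s\},\qquad T(s)=\int_Ch_x(s)^\alpha\phi(x)\,dx.$$

Since $C$ is a Lipschitz domain, $h_x(s)$ is comparable to $s^{1/m}$, uniformly in $x$ and $s$. The next lemma is the change of variable used by Percus & Martin (1998) and Evans *et al.* (2002).

**Lemma 4.1.** *If $U$ has the beta distribution with parameters $k$ and $M-k$, then $\mathcal E(d_{M,k}^\alpha)=\mathcal E(T(U))$.*

*Proof.* Given the first point $x$, its distances to the others are distributed as $h_x(U_1),\dots,h_x(U_{M-1})$, with the $U_i$ independent and uniform. The function $h_x$ is non-decreasing, and the $k$th smallest $U_i$ has the law of $U$. ∎

We therefore need to expand $T(s)$ as $s\to0$. For $y$ in a set $K$, define $R_K(y)$ by

$$|B_y(R_K(y))\cap K|=V_m.$$

If $K$ is the epigraph of an $L$-Lipschitz function, it contains a fixed cone above each of its points. Hence

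$$S_K(y,\varrho):=\mathcal H^n(\partial B_y(\varrho)\cap K)\ge c\varrho^n.\tag{4.1}$$

It follows that $R_K(y)$ is unique and lies in $[1,\Lambda]$, for a constant $\Lambda=\Lambda(m,L)\ge4$.

### (a) Half-spaces

Write $R(t)$ for the value of $R_K(y)$ when $y$ lies at depth $t$ in a half-space. Then $R(t)=1$ for $t\ge1$. On $[0,1]$ it is given parametrically by

$$t=u\,v(u)^{-1/m},\qquad R=v(u)^{-1/m},\qquad v(u)=\frac12+\frac{V_n}{V_m}\int_0^u(1-s^2)^{n/2}ds\quad(0\le u\le1).$$

The truncated ball is bounded by a spherical part, of area $S(t)$, and a flat disc, of area $D(t)=V_n(R^2-t^2)_+^{n/2}$. Put

$$g=R^\alpha-1,\qquad G=\frac{\alpha R^{\alpha-1}}S,\qquad N=\frac{D\,(R^2-t^2)}{m+1}.$$

Thus $N$ is the second moment of the disc about its centre in any one direction. It is also the first moment of the truncated ball about $y$ in the inward direction. Our constants are

$$a_0=\int_0^1g\,dt,\qquad a_1=\int_0^1tg\,dt,\qquad a_2=\int_0^1GN\,dt,\tag{4.2}$$

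$$a_3=a_2+(\beta-1)a_1-\frac\alpha{2m(m+2)},\qquad b=\frac{a_2}2-a_1.\tag{4.3}$$

Differentiating the equation that defines $R$ gives $SR'+D=0$, and the divergence theorem gives $RS+tD=mV_m$. Hence $GD=-g'$ and $\alpha-mV_mG=tg'-\alpha g$. Integration by parts now yields

$$\int_0^\infty t^2GD\,dt=2a_1,\qquad\int_0^\infty t\Big(\frac\alpha m-V_mG\Big)dt=-\beta a_1.\tag{4.4}$$

### (b) Lipschitz graphs

Let $\mathcal L$ be the class of $L$-Lipschitz functions $F$ on $\mathbb R^n$ with $F(0)=0$, and let $\|\cdot\|$ be the supremum norm on $B_0(\Lambda)$. With $e_m$ the vertical unit vector, define

$$\Psi(F)=\int_0^\infty\big(R_{\operatorname{epi}F}(\tau e_m)^\alpha-1\big)\,d\tau.$$

The integrand vanishes for $\tau\ge(1+L^2)^{1/2}$. We write $\Psi(p)$ when $F(y)=p\cdot y$. In that case $\tau e_m$ has depth $\tau/W$, so $\Psi(p)=a_0W$.

**Lemma 4.2.** *(a) For $F,\tilde F\in\mathcal L$ we have $|\Psi(F)-\Psi(\tilde F)|\le c\|F-\tilde F\|$.*

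*(b) For each $|p|\le L$ there is a bounded function $\mathcal K_p$, vanishing for $|y|>2$, with the following property. If $F_j(y)=p_j\cdot y+\delta_j(y)$ lies in $\mathcal L$, where $|p_j|\le L$, $p_j\to p$ and $\|\delta_j\|\to0$, then*

$$\Psi(F_j)-\Psi(p_j)=\int\mathcal K_p\,\delta_j+o(\|\delta_j\|).$$

*Moreover,*

$$\tfrac12\int\mathcal K_p(y)\,y\otimes y\,dy=a_1I+bP(p).\tag{4.5}$$

*Proof.* Replacing $F$ by $\tilde F$ changes the volume of $B_{\tau e_m}(\varrho)\cap\operatorname{epi}F$ by at most $c\|F-\tilde F\|$ when $\varrho\le\Lambda$. By (4.1), the radius changes by at most $c\|F-\tilde F\|$. This proves (a).

For (b), fix $\tau$ and put $t=\tau/W$. Let $H_j$ be the half-space with slope $p_j$. Let $R_j$ and $\tilde R_j$ be the radii at $\tau e_m$ for $\operatorname{epi}F_j$ and $H_j$. Both tend to $R(t)$, and their definitions give

$$\int_{\tilde R_j}^{R_j}S_{H_j}(\tau e_m,\varrho)\,d\varrho=\int_{\mathbb R^n}\int_{p_j\cdot y}^{p_j\cdot y+\delta_j(y)}\mathbf 1_{B_{\tau e_m}(R_j)}(y,s)\,ds\,dy.$$

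The left side is $(R_j-\tilde R_j)(S(t)+o(1))$. Let

$$\Omega_\tau=\{y:(y,p\cdot y)\in B_{\tau e_m}(R(t))\}.$$

The inner integral on the right is bounded by $\|\delta_j\|$ and vanishes for $|y|>\Lambda$. For almost every $y$ it equals $\delta_j(y)\mathbf 1_{\Omega_\tau}(y)$ once $j$ is large. Therefore

$$R_j^\alpha-\tilde R_j^\alpha=G(t)\int_{\Omega_\tau}\delta_j+o(\|\delta_j\|).$$

By the proof of (a), the error is $O(\|\delta_j\|)$ uniformly in $\tau$. Bounded convergence gives the expansion, with $\mathcal K_p=\int_0^WG(\tau/W)\mathbf 1_{\Omega_\tau}\,d\tau$.

The set $\Omega_\tau$ is the projection of the flat disc. This projection has Jacobian $1/W$ and takes the centre of the disc to $tp/W$. Hence

$$W\int_{\Omega_\tau}y\otimes y\,dy=t^2D(t)\,(I-P(p))+N(t)\,P(p).$$

Multiplying by $G(t)$ and integrating in $t$ gives $2a_1(I-P)+a_2P$, by (4.2) and (4.4). This is (4.5). ∎

### (c) Wedges

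The edge function in (1.5) is

$$\psi(\theta)=\lim_{\varrho\to\infty}\Big\{\int_{Q_\theta\cap B_0(\varrho)}\big(R_{K_\theta}(y,0)^\alpha-1\big)\,dy-2a_0\varrho\Big\}.\tag{4.6}$$

**Lemma 4.3.** *The limit (4.6) exists, and $\psi(0)=0$. If $F$ has the form (2.1), then*

$$Z:=\int_{\mathbb R}\big(\Psi(F_{se,1})-\Psi(\nabla F(se))\big)\,ds=W'\psi(\theta)+a_1(u_+-u_-).$$

*Proof.* Let $K=\operatorname{epi}F$, and use the coordinates of (2.2). The point $(se,F(se)+\tau)$ runs over the sector, and $ds\,d\tau=W'\,ds\,ds'$. Thus

$$\frac Z{W'}=\int_{Q_\theta}\big(R_K^\alpha-1-g(t)\big),\tag{4.7}$$

where $t$ is the distance to the line carrying the side vertically below the point. The integrand vanishes when $t\ge1$, and also when $|s|>\Lambda$. It therefore has bounded support.

Let $\varsigma$ be the coordinate along the relevant side. The part of the sector with $\pm s\ge0$ is $\{t\ge0,\ \varsigma\ge\pm t\tan\theta_\pm\}$. The integral of $g(t)$ over its intersection with a large disc $B_0(\varrho)$ is

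$$\int_0^1g(t)\big((\varrho^2-t^2)^{1/2}\mp t\tan\theta_\pm\big)\,dt=a_0\varrho\mp a_1\tan\theta_\pm+o(1).$$

So the limit (4.6) exists, and $Z/W'=\psi(\theta)+a_1(\tan\theta_+-\tan\theta_-)$. Every angle $|\theta|<\pi$ arises from some $F$, and $F=0$ gives $\psi(0)=0$. ∎

## 5. Expansion of the moments

Put $s=V_m\epsilon^m$. Define $\rho=h_x(s)/\epsilon$, and define $\bar\rho$ by

$$\int_{B_x(\epsilon\bar\rho)}\phi=V_m\epsilon^m.$$

Thus $\bar\rho$ is the scaled radius obtained by ignoring the boundary. We expand its integral first.

**Lemma 5.1.** *As $\epsilon\to0$,*

$$\int_C\phi\bar\rho^\alpha=A_0-\frac{\alpha\epsilon^2}{2m(m+2)}\Big\{\int_{\partial C}\phi^{-\beta}\partial_\nu\phi\,d\sigma+\beta\int_C\phi^{-1-\beta}|\nabla\phi|^2\Big\}+o(\epsilon^2).$$

*Proof.* Let $\mathcal A(x,r)$ be the mean of $\phi-\phi(x)$ over $B_x(r)$. It is uniformly Lipschitz in $r$, vanishes at $r=0$, and is $o(r)$ wherever $\phi$ is differentiable. We have

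$$\bar\rho^{-m}=\phi(x)+\mathcal A(x,\epsilon\bar\rho).$$

Hence $\bar\rho-q$ is $O(\epsilon)$ uniformly and $o(\epsilon)$ almost everywhere. It follows that

$$\phi\bar\rho^\alpha=\phi^{1-\alpha/m}-\frac\alpha m\,\phi^{-\alpha/m}\mathcal A(x,\epsilon q(x))+\text{error},\tag{5.1}$$

where the error is $O(\epsilon^2)$ uniformly and $o(\epsilon^2)$ almost everywhere. Its integral is therefore $o(\epsilon^2)$.

Define

$$Y(x,r)=\frac1{V_m}\int_{B_0(1)}y\,\phi(x+ry)\,dy,\qquad X(x,r)=\int_0^rY(x,r')\,dr'.$$

The field $X$ is $C^1$ for $r>0$, and $\operatorname{div}_xX=\mathcal A$. The quotients $Y/r$ and $2X/r^2$ are bounded, and tend to $\nabla\phi(x)/(m+2)$ at each point of differentiability. Evaluating $X$ and $Y$ at $r=\epsilon q(x)$, we have almost everywhere

$$\mathcal A(x,\epsilon q)=\operatorname{div}\big(X(x,\epsilon q(x))\big)-\epsilon\,Y\cdot\nabla q.$$

By the divergence theorem, lemma 3.1 and bounded convergence,

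$$\frac{2(m+2)}{\epsilon^2}\int_C\phi^{-\alpha/m}\mathcal A(x,\epsilon q)\to\int_{\partial C}\phi^{-\beta}\partial_\nu\phi\,d\sigma-\int_C\big(q^2\nabla\phi^{-\alpha/m}+2q\phi^{-\alpha/m}\nabla q\big)\cdot\nabla\phi.$$

The vector in the last bracket is $\nabla\phi^{-\beta}$. Substitution in (5.1) completes the proof. ∎

The next lemma is the main geometric step. In it, $\kappa$ and $J$ refer to the whole graph of $f$.

**Lemma 5.2 (the curvature lemma).** *Let $f$ be as in* **C.1**, *and let $\tilde q$ be a continuous function on $\mathbb R^n$ lying between positive constants. For $z\in\Sigma_0$ put*

$$r=\epsilon\tilde q(z),\qquad\Xi_\epsilon(z)=\frac{\Psi(f_{z,r})-\Psi(\nabla f(z))}r.$$

*Then $\psi(\theta)\mathcal H^{m-2}|_J$ has locally finite variation and, as $\epsilon\to0$,*

$$\Xi_\epsilon\,dz\to a_1\Delta f+b\kappa+\psi(\theta)\mathcal H^{m-2}|_J\quad\text{vaguely.}$$

*Proof.* Choose a continuous, compactly supported $\zeta\ge0$ that equals $1$ on $B_0(2\Lambda\sup\tilde q)$, and set

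$$\lambda_\epsilon(z)=\epsilon^{-n}\int\zeta\big((z-z')/\epsilon\big)\,d\lambda(z').$$

Lemmas 2.2 and 4.2(a) give

$$\|\delta_{z,r'}\|/r'\le c\lambda_\epsilon(z)\quad(\epsilon\inf\tilde q\le r'\le\epsilon\sup\tilde q),\qquad|\Xi_\epsilon|\le c\lambda_\epsilon.\tag{5.2}$$

Also $\lambda_\epsilon\,dz\to(\int\zeta)\lambda$ vaguely. Thus every sequence $\epsilon\to0$ has a subsequence along which $\Xi_\epsilon\,dz$ converges to a measure $\mu$ with $|\mu|\le c\lambda$. By (F2), it suffices to identify $\mu$ on $\Sigma_0$ and on $\Sigma_1$.

**Case 1: points of $\Sigma_0$.** Fix $z_0\in\Sigma_0$ and $\eta>0$. Put $p=\nabla f(z_0)$, $r_0=\epsilon\tilde q(z_0)$ and $\vartheta=r/r_0$. As $z\to z_0$ in $\Sigma_0$ and $\epsilon\to0$, (F1) gives $\nabla f(z)\to p$ and $\|\delta_{z,r}\|\to0$. Also $\vartheta\to1$. A change of variable gives

$$\frac1r\int\mathcal K_p\,\delta_{z,r}=\frac1{r_0}\int\vartheta^{-n-2}\mathcal K_p(y/\vartheta)\,\delta_{z,r_0}(y)\,dy,$$

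and the dilated kernel tends to $\mathcal K_p$ in $L^1$. By lemma 4.2(b) and (5.2), there is therefore an open ball $\mathcal U$ about $z_0$ on which, for all small $\epsilon$,

$$\Big|\Xi_\epsilon(z)-\frac1{r_0}\int\mathcal K_p\,\delta_{z,r_0}\Big|\le\eta\,\lambda_\epsilon(z)\quad\text{almost everywhere.}$$

As a distribution in $z$,

$$\frac{\delta_{z,r_0}(y)}{r_0}=\frac{f(z+r_0y)-f(z)-r_0\,y\cdot\nabla f(z)}{r_0^2}\to\tfrac12\,(y\otimes y):\nabla^2f.$$

For each test function the convergence is uniform for bounded $y$. Using (4.5), we obtain

$$|\mu-a_1\Delta f-b\,P(p):\nabla^2f|\le c\eta\lambda\quad\text{on }\mathcal U.$$

After shrinking $\mathcal U$, (F1) lets us replace $P(p):\nabla^2f$ by $\kappa$ on $\mathcal U\cap\Sigma_0$. The constant $c$ does not depend on $z_0$ or $\eta$, and countably many such balls cover $\Sigma_0$. Letting $\eta\to0$ gives

$$\mu=a_1\Delta f+b\kappa\quad\text{on }\Sigma_0.\tag{5.3}$$

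**Case 2: points of $\Sigma_1$.** Let $w$ be continuous with compact support. With the convention $0/0=0$, Fubini's theorem and (5.2) give

$$\int w\,\Xi_\epsilon\,dz=\int\Theta_\epsilon\,d\lambda,\qquad\Theta_\epsilon(z_0)=\int\frac{w\,\Xi_\epsilon}{\lambda_\epsilon}(z_0+\epsilon y)\,\zeta(y)\,dy.$$

The functions $\Theta_\epsilon$ are uniformly bounded, have a common compact support, and satisfy $\limsup|\Theta_\epsilon|\le c|w|$ everywhere.

Fix $z_0\in\Sigma_1$. Take $F,e,l$ from (F3) and put $q_0=\tilde q(z_0)$. By (F3) and lemma 4.2(a), along our subsequence and for almost every $y$,

$$\epsilon\,\Xi_\epsilon(z_0+\epsilon y)\to\frac{\Psi(F_{y,q_0})-\Psi(\nabla F(y))}{q_0}=:\Xi^0(e\cdot y),$$

$$\epsilon\,\lambda_\epsilon(z_0+\epsilon y)\to l\,\bar\zeta(e\cdot y),\qquad\text{where }\bar\zeta(s)=\int_{e^\perp}\zeta(se+y')\,dy'.$$

Continuity of $\zeta$ gives $\bar\zeta(e\cdot y)>0$ wherever $\zeta(y)>0$. By (5.2), $\Xi^0$ vanishes almost everywhere on $\{\bar\zeta=0\}$. Bounded convergence, followed by integration over $e^\perp$, gives

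$$\Theta_\epsilon(z_0)\to w(z_0)\int_{\{\zeta>0\}}\frac{\Xi^0(e\cdot y)}{l\,\bar\zeta(e\cdot y)}\,\zeta(y)\,dy=\frac{w(z_0)}l\int_{\mathbb R}\Xi^0(s)\,ds.$$

Since $F$ is positively homogeneous, $F_{se,q_0}=F_{(s/q_0)e,1}$. The last integral is therefore the number $Z$ of lemma 4.3. In particular $|Z|\le cl$.

Dominated convergence on $\Sigma_1$, together with (F4), now shows that

$$\Big|\int w\,d\mu-\int_{\Sigma_1}wZ\,d\mathcal H^{n-1}\Big|\le c\int_{\Sigma_0}|w|\,d\lambda.$$

As $w$ is arbitrary, $\mu=Z\,\mathcal H^{n-1}$ on $\Sigma_1$. By lemma 4.3, (F4) and the area formula following (2.2), this says that

$$\mu=a_1\Delta f+\psi(\theta)\mathcal H^{m-2}|_J\quad\text{on }\Sigma_1.\tag{5.4}$$

Equations (5.3) and (5.4) determine $\mu$ independently of the subsequence. The bound $|Z|\le cl$ gives the local finiteness. ∎

### (a) Main theorem

**Theorem 5.3.** *Let $m\ge2$, and let $C\subset\mathbb R^m$ be a compact convex body or, more generally, a compact set satisfying* **C.1**. *Let the $M$ points be independent, with a density satisfying* **P.1**–**P.3**, *and fix $\alpha\in\mathbb R$. Then*

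$$\mathcal E(d_{M,k}^\alpha)=A_0\gamma_0+A_1\gamma_1+A_2\gamma_2+o\big((k/M)^{(\alpha+2)/m}\big)\quad\text{as }k/M\to0,$$

*uniformly over positive integers $k>-\alpha/m$. The $\gamma_j$ are given by (1.3), and the finite constants $A_j$ by (1.4) and (1.5).*

*Proof.* We first show that

$$\epsilon^{-\alpha}\,T(V_m\epsilon^m)=A_0+A_1\epsilon+A_2\epsilon^2+o(\epsilon^2).\tag{5.5}$$

The left side is

$$\int_C\phi\bar\rho^\alpha+\int_C\phi(\rho^\alpha-\bar\rho^\alpha).$$

Lemma 5.1 deals with the first integral. The second integrand vanishes unless $x$ is within $O(\epsilon)$ of $\partial C$. Take a finite smooth partition of unity near $\partial C$, with each member compactly supported in a chart. For one such member $\chi$, set

$$I_\chi=\int_C\chi\,\phi\,(\rho^\alpha-\bar\rho^\alpha).$$

**Step 1: rescaling.** In the chart, write

$$x=\xi+ry,\qquad\xi=(z,f(z)),\qquad r=\epsilon q(\xi),\qquad y=\tau e_m.$$

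Then $dx=r\,d\tau\,dz$, and only bounded $z$ and $\tau$ contribute. Put $K=\operatorname{epi}f_{z,r}$ and $\tilde\phi(y')=\phi(\xi+ry')/\phi(\xi)$. For small $\epsilon$ we have $\rho=q(\xi)R_1$ and $\bar\rho=q(\xi)R_2$, where

$$\int_{B_y(R_1)\cap K}\tilde\phi=\int_{B_y(R_2)}\tilde\phi=V_m.$$

In particular,

$$\int_{R_K(y)}^{R_1}S_K(y,\varrho)\,d\varrho=-\int_{B_y(R_1)\cap K}(\tilde\phi-1).\tag{5.6}$$

Since $\tilde\phi=1+O(r)$ on bounded sets, (4.1) shows that $R_1=R_K(y)+O(r)$ and $R_2=1+O(r)$, uniformly.

**Step 2: the variation of the density.** For almost every $z$, we have $z\in\Sigma_0$ and $\phi$ is differentiable at $\xi$. Fix such a $z$, and put $p=\nabla f(z)$, $t=\tau/W$ and $\ell=\nabla\phi(\xi)/\phi(\xi)$. Then, locally uniformly,

$$\tilde\phi(y')=1+r\,\ell\cdot y'+o(r).$$

On bounded sets, $K$ lies between two translates of the tangent half-space $H$, and both translates approach $H$. Thus the integrand on the left of (5.6) tends to $S(t)$, uniformly on the interval of integration. Also

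$$\int_{B_y(R(t))\cap H}y'\,dy'=V_my-N(t)\nu.$$

It follows that

$$R_1^\alpha=R_K(y)^\alpha-rG(t)\big(V_m\,\ell\cdot y-N(t)\,\ell\cdot\nu\big)+o(r),\qquad R_2^\alpha=1-\frac{\alpha r}m\,\ell\cdot y+o(r).$$

Consequently

$$\chi(x)\phi(x)(\rho^\alpha-\bar\rho^\alpha)=\phi(\xi)^{1-\alpha/m}\big\{\chi(\xi)(R_K(y)^\alpha-1)+r\,\mathcal R_\epsilon\big\},$$

where $\mathcal R_\epsilon$ is uniformly bounded and converges almost everywhere to

$$\tau(\partial_m\chi+\chi\ell_m)\,g(t)+\tau\chi\ell_m\Big(\frac\alpha m-V_mG(t)\Big)+\chi\,G(t)N(t)\,\ell\cdot\nu.$$

Here $\chi$ and its derivative are evaluated at $\xi$. By (4.2) and (4.4), the integral of this limit with respect to $\tau$ is

$$a_1W^2\big(\partial_m\chi+(1-\beta)\chi\ell_m\big)+a_2W\chi\,\ell\cdot\nu.$$

**Step 3: integration along the boundary.** Put $w=\chi\phi^{1-\beta}$ and $\tilde w(z)=w(z,f(z))$. Define $\Xi_\epsilon$ using $\tilde q(z)=q(z,f(z))$. We have

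$$r^2\phi^{1-\alpha/m}=\epsilon^2\phi^{1-\beta},\qquad d\sigma=W\,dz,\qquad\Psi(f_{z,r})=a_0W+r\,\Xi_\epsilon.$$

Step 2 and bounded convergence therefore give

$$\begin{aligned}I_\chi={}&\epsilon\,a_0\int\chi\phi^{1-(\alpha+1)/m}\,d\sigma\\&+\epsilon^2\Big\{\int\tilde w\,\Xi_\epsilon\,dz+a_1\int W^2\partial_mw\,dz+a_2\int\chi\phi^{-\beta}\partial_\nu\phi\,d\sigma\Big\}+o(\epsilon^2).\end{aligned}\tag{5.7}$$

Since $\nu=(\nabla f,-1)/W$, the chain rule gives

$$W^2\partial_mw=\nabla\tilde w\cdot\nabla f-W\partial_\nu w\quad\text{almost everywhere.}$$

The function $\tilde w$ is Lipschitz with compact support, so

$$\int W^2\partial_mw\,dz=-\int\tilde w\,d\Delta f-\int\partial_\nu w\,d\sigma.$$

Now apply lemma 5.2 to the first integral in the braces of (5.7). The terms involving $\Delta f$ cancel, and the expression in braces tends to

$$b\int w\,d\kappa+\int_Jw\,\psi(\theta)\,d\mathcal H^{m-2}-a_1\int\partial_\nu w\,d\sigma+a_2\int\chi\phi^{-\beta}\partial_\nu\phi\,d\sigma.$$

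On summing over the partition of unity, the last two terms become

$$\big(a_2+(\beta-1)a_1\big)\int_{\partial C}\phi^{-\beta}\partial_\nu\phi\,d\sigma.$$

Adding the expansion of lemma 5.1 proves (5.5).

**Step 4: averaging over $U$.** The function $T$ is bounded on each interval $[s_0,1)$ with $s_0>0$. Hence, by (5.5), for every $\eta>0$ there is a constant $c_\eta$ such that

$$\Big|T(V_m\epsilon^m)-\sum_{j=0}^2A_j\epsilon^{\alpha+j}\Big|\le\eta\,\epsilon^{\alpha+2}+c_\eta\,\epsilon^{\alpha+3}\qquad(0<V_m\epsilon^m<1).$$

Take $V_m\epsilon^m=U$, as in lemma 4.1. The beta integral gives $\mathcal E(\epsilon^{\alpha+j})=\gamma_j$ for $0\le j\le3$. By Stirling's formula, $\gamma_j$ is comparable to $(k/M)^{(\alpha+j)/m}$, uniformly over positive integers $k$ with $-\alpha/m<k<M$. The remainder is thus at most $\eta\gamma_2+c_\eta\gamma_3$. Letting $k/M\to0$, and then $\eta\to0$, completes the proof. ∎

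## 6. Discussion

### (a) Uniform sampling

If $|C|=1$ and $\phi=1$, then

$$A_0=1,\qquad A_1=a_0\,\sigma(\partial C),\qquad A_2=b\,\kappa(\partial C)+\int_J\psi(\theta)\,d\mathcal H^{m-2}.$$

For a plane convex body, $\kappa$ is the continuous part of the turning of the tangent. If the corners have exterior angles $\theta_i$, it follows that

$$A_2=2\pi b+\sum_i\big(\psi(\theta_i)-b\theta_i\big).$$

Thus $A_2$ is the same for all plane convex bodies without corners. This parallels the topological invariance found by Percus & Martin (1998) on closed surfaces.

The corner correction is generally non-zero. Fix $0<\theta<\pi$. By (4.2) and (4.7), $\psi(\theta)-b\theta$ is an entire function of $\alpha$. It is positive for large real $\alpha$, because $R_{K_\theta}$ exceeds $2^{1/m}$ near the vertex while $R(t)\le2^{1/m}$. It therefore vanishes only at isolated values of $\alpha$. At all other values, $A_2$ is discontinuous under the rounding of a corner of angle $\theta$.

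### (b) The size of the remainder

For $\alpha>0$ we have $a_0>0$. The error in (1.1) is therefore of exact order $M^{-(\alpha+1)/m}$. The remainder in theorem 5.3, by contrast, can decrease arbitrarily slowly relative to $\gamma_2$.

**Proposition 6.1.** *Fix $\alpha>0$, $k\ge1$, a set $C$ satisfying* **C.1** *and a positive sequence $\eta_M\to0$. There is a density satisfying* **P.1**–**P.3** *for which the remainder in theorem 5.3 is not $O(\eta_MM^{-(\alpha+2)/m})$.*

*Proof.* Take a closed ball $B$ in the interior of $C$, and place the origin at its centre. Let $\mathcal D$ be the set of densities that equal $1/|C|$ outside $B$ and have Lipschitz constant at most $L_0$. Choose $L_0>0$ so small that all of them are at least $1/(2|C|)$. The set $\mathcal D$ is compact in the uniform norm. The functions

$$E_M(\phi)=\frac{\mathcal E(d_{M,k}^\alpha)-A_0\gamma_0-A_1\gamma_1}{\gamma_2}$$

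are continuous on $\mathcal D$ and converge pointwise to $A_2$.

Suppose the proposition is false. Then $\mathcal D$ is covered by the closed sets

$$\big\{\phi:|E_M-E_{M'}|\le i(\eta_M+\eta_{M'})\text{ for all }M,M'>k\big\},\qquad i=1,2,\dots.$$

By Baire's theorem, one of these contains a non-empty open set. There the convergence is uniform, so $A_2$ is continuous.

Choose $\phi$ in this open set with Lipschitz constant less than $L_0$; such densities are dense in $\mathcal D$. Let $\zeta\not\equiv0$ be a small smooth radial function supported in $B$, and put

$$\phi_j=\phi+j^{-1}\zeta\sin(jx_1),$$

where $x_1$ is the first coordinate. Then $\phi_j\in\mathcal D$ for large $j$, and $\phi_j\to\phi$ uniformly. However, (1.5) and the Riemann–Lebesgue lemma give

$$A_2(\phi_j)\to A_2(\phi)-\frac{\alpha\beta}{4m(m+2)}\int\phi^{-1-\beta}\zeta^2\ne A_2(\phi).$$

This is a contradiction. ∎

### (c) Cancelling the bias

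The coefficients $A_j$ do not depend on $k$. This allows the weighting idea of Sricharan *et al.* (2013) and Berrett *et al.* (2019) to be used under the hypotheses of theorem 5.3.

For $\alpha>-m$, choose $w_1,w_2,w_3$ so that

$$\sum_{k=1}^3w_k\,\frac{\Gamma(k+(\alpha+j)/m)}{\Gamma(k+\alpha/m)}=\begin{cases}1,&j=0,\\0,&j=1,2.\end{cases}$$

The system has a unique solution. Indeed, $\Gamma(k+x)/\Gamma(1+x)$ is a monic polynomial in $x$ of degree $k-1$, so the determinant is a non-zero multiple of a Vandermonde determinant.

Let $d_{M,k}(x_i)$ be the $k$th near-neighbour distance of the $i$th sample point. Theorem 5.3 gives

$$\mathcal E\Big(\sum_{k=1}^3\frac{w_k}{M\gamma_0(M,k)}\sum_{i=1}^Md_{M,k}(x_i)^\alpha\Big)=\int_C\phi^{1-\alpha/m}+o(M^{-2/m}).$$

The weights depend only on $m$ and $\alpha$. For $2\le m\le4$, this estimator of the Rényi integral therefore has bias $o(M^{-1/2})$ for every convex body and every density satisfying **P.1**–**P.3**. It requires no knowledge of the body.
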